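# DEMIXING WITH ARBITRARY MAGNITUDES: A CONVERSE VIA RESCALED LOCAL SUBSPACE COHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou and Liang gave a sufficient condition for separating two signals that are sparse in orthonormal bases of $\mathbb R^n$. Each basis vector must be absent from the second signal with probability at least its local subspace coherence with the first, times a logarithmic factor. We ask whether a condition of this kind is necessary. We keep their model of random supports and signs, and allow any decoder, counting a sign pattern as a success if recovery is exact for all magnitudes of the second signal's coefficients (zero included) and all nonzero magnitudes of the first. For every pair of bases, success probability $1-\delta\ge 1/2$ forces the condition to hold after a diagonal rescaling, with the logarithmic factor replaced by $1$ and an additive error $2\sqrt\delta$. Conversely, the rescaled condition with the factor $3\sqrt{\log(3n/\delta)}$ suffices for a weighted $\ell_1$ program that is given the support of the first signal. The converse rests on van Kampen's parity argument and on face rings in characteristic two.

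***Index Terms*—** signal demixing, local subspace coherence, converse bounds, Johnson bound, face rings.

## 1. INTRODUCTION

Suppose that we are given the sum

$$\mathbf z_0=\mathbf x_0+\mathbf y_0\in\mathbb R^n \tag{1}$$

and wish to find both summands. Let $\mathbf\Psi,\mathbf\Phi$ be real orthogonal matrices with rows $\boldsymbol\psi_i^\top,\boldsymbol\phi_j^\top$, and let $\mathcal S_x,\mathcal S_y$ be the supports of $\mathbf\Psi\mathbf x_0,\mathbf\Phi\mathbf y_0$. The standard method is the program

$$\min_{\mathbf x,\mathbf y}\ \|\mathbf\Psi\mathbf x\|_1+\lambda\|\mathbf\Phi\mathbf y\|_1\quad\text{s.t.}\quad \mathbf x+\mathbf y=\mathbf z_0. \tag{P}$$

Its behavior under random supports and signs is studied in [2], and related programs tolerate a nearly dense second component [3, 4]. Zhou and Liang [1] fix $\mathcal S_x$ and put each index $j$ in $\mathcal S_y$ with its own probability $p_j$. For $\mathcal X=\operatorname{span}\{\boldsymbol\psi_i:i\in\mathcal S_x\}$, they define

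$$\text{(Local Subspace Coherence)}:\quad \mu(\mathcal X,\boldsymbol\phi_j):=\|\mathrm P_{\mathcal X}\boldsymbol\phi_j\|_2 .$$

Their Theorem 1 states that (P), with $\lambda=1/\log n$, is exact with high probability if

$$1-p_j\ \ge\ \max\{C_0\,\mu(\mathcal X,\boldsymbol\phi_j)\log^2n,\ n^{-3}\}\quad\text{for all } j. \tag{2}$$

The first power of $\mu$ in eq. (2) calls for an explanation. The squares $\mu^2(\mathcal X,\boldsymbol\phi_j)$ add up to $s:=|\mathcal S_x|$, so counting unknowns suggests a condition on the squares. For spikes and sinusoids, this is the difference between about $\sqrt{ns}$ and about $s$ uncorrupted coordinates. Could a better decoder give the same guarantee with fewer? More generally, which profiles $\{p_j\}_j$ can be tolerated at all?

Earlier negative results address other settings. Sharp transitions are known for convex programs with randomly oriented subspaces [5, 6]. For worst-case signs, the limit is half the minimum distance of $\mathcal X$ [7]. In regression with Gaussian design, the scale $\sqrt{ns}$ arises in the analysis of oblivious outliers [8], and is a barrier for convex M-estimators [9]. Statistical query lower bounds appear in [9, 10]. To our knowledge, the earlier converses that cover every pair of bases and every decoder amount to counting dimensions.

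The treatment of magnitudes matters here. If they are generic, the dimension count is attainable [11]. With Gaussian design and Gaussian corruptions, even a polynomial-time method goes below $\sqrt{ns}$ [9]. The guarantee for (P) is stronger: once the signs are drawn, it holds for every choice of magnitudes. We study the limits of this guarantee, and make three contributions.

1. We characterize the tolerable profiles, for every pair of bases and for decoders that may know $\mathcal S_x$, up to a factor $O(\sqrt{\log(n/\delta)})$ and an additive error $2\sqrt\delta$, where $\delta\le1/2$ is the failure probability. The answer is the first power of the local subspace coherence, computed after a diagonal rescaling.
2. We bound the success probability when $\sum_j(1-p_j)^2<s$. For constant $p_j=p$, it is exponentially small in $n$ once $p$ exceeds $1-\sqrt{s/n}$ by a fixed margin. This is the expression for the Johnson radius of Reed–Solomon codes [12].
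3. We show that the rescaling cannot be omitted, and that the factor $\sqrt{\log n}$ cannot be reduced in order when $\delta$ is polynomially small.

Logarithms are natural, $t_+=\max(t,0)$, and $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. We use the standard Hellinger bound $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$.

## 2. PRELIMINARY

Write $q_j=1-p_j$, $\boldsymbol\tau=\operatorname{sgn}(\mathbf\Psi\mathbf x_0)$ and $\boldsymbol\sigma=\operatorname{sgn}(\mathbf\Phi\mathbf y_0)$. The random model is that of [1].

**Assumption 1.** *The set $\mathcal S_x$ is fixed and has $s\ge1$ elements. The entries of $\boldsymbol\tau$ on $\mathcal S_x$ are uniform signs. Each $\sigma_j$ equals $0$ with probability $q_j$, and equals each of $\pm1$ with probability $p_j/2$. All these variables are independent.*

We write $\boldsymbol\sigma'\preceq\boldsymbol\sigma$ if $\sigma'_j\in\{0,\sigma_j\}$ for all $j$.

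**Definition 1.** *A decoder is any map $\Delta:\mathbb R^n\to\mathbb R^n$. It may depend on the bases, on $\mathcal S_x$ and on $\{p_j\}_j$. It succeeds at $(\boldsymbol\tau,\boldsymbol\sigma)$ if $\Delta(\mathbf x+\mathbf y)=\mathbf x$ whenever $\operatorname{sgn}(\mathbf\Psi\mathbf x)=\boldsymbol\tau$ and $\operatorname{sgn}(\mathbf\Phi\mathbf y)\preceq\boldsymbol\sigma$. We denote by $P^\star$ the largest success probability of a decoder.*

If (P) is exact for one pair with signs $(\boldsymbol\tau,\boldsymbol\sigma)$, then it succeeds in this sense. Indeed, exactness means that the objective has positive derivative in every nonzero feasible direction. These derivatives depend only on the signs, and do not decrease when a coefficient becomes zero. Remark 1 in Section 4 discusses the variant in which zero magnitudes are excluded.

Multiplying each coordinate in the basis $\mathbf\Phi$ by a positive number preserves $\boldsymbol\sigma$ and can be undone by the decoder. It does change the coherence, so a necessary condition must take it into account.

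**Definition 2.** *For $\mathbf w\in(0,\infty)^n$, let $\mathbf D_{\mathbf w}=\mathbf\Phi^\top\operatorname{diag}(\mathbf w)\mathbf\Phi$. The rescaled local subspace coherence is*

$$\mu_j(\mathbf w):=\mu(\mathbf D_{\mathbf w}\mathcal X,\boldsymbol\phi_j).$$

For $T\subseteq[n]$, put $d(T)=\dim(\mathcal X\cap\operatorname{span}\{\boldsymbol\phi_j:j\in T\})$. This number is unchanged by rescaling, and hence

$$\textstyle\sum_{j\in T}\mu_j^2(\mathbf w)\ge d(T),\qquad \sum_{j=1}^n\mu_j^2(\mathbf w)=s. \tag{3}$$

Our positive result uses the following program, which requires knowledge of $\mathcal X$:

$$\min_{\mathbf x\in\mathcal X}\ \sum_j w_j|\langle\boldsymbol\phi_j,\mathbf z_0-\mathbf x\rangle|\quad\text{s.t.}\quad\langle\boldsymbol\phi_j,\mathbf z_0-\mathbf x\rangle=0\ \text{ whenever } p_j=0. \tag{Pw}$$

## 3. MAIN RESULT AND DISCUSSION

The following theorem describes the tolerable profiles. Complete proofs are in Section 4.

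**Theorem 1.** *Let Assumption 1 hold, with success as in Definition 1.*

*(a) If $P^\star>0$ and $\epsilon>\sqrt{2\log(1/P^\star)}$, then there is $\mathbf w\in(0,\infty)^n$ such that*

$$1-p_j\ \ge\ \mu_j(\mathbf w)-\epsilon\quad\text{for all } j. \tag{4}$$

*In particular, $\epsilon=2\sqrt\delta$ is allowed if $P^\star\ge1-\delta$ and $0<\delta\le1/2$.*

*(b) If $\delta\in(0,1)$ and some $\mathbf w\in(0,\infty)^n$ satisfies*

$$1-p_j\ \ge\ \min\big\{1,\ 3\mu_j(\mathbf w)\sqrt{\log(3n/\delta)}\big\}\quad\text{for all } j, \tag{5}$$

*then (Pw) succeeds with probability at least $1-\delta$.*

*Outline of the proof.* The patterns at which a decoder succeeds form a simplicial complex whose cones embed in $\mathbb R^n/\mathcal X$. The success probability is a normalized value of the Hilbert series of this complex. The embedding forces a quotient of its face ring to vanish above half the ambient dimension. Applying this to many copies of the problem bounds each $d(T)$, and a scaling argument produces $\mathbf w$. Part (b) uses a dual certificate. □

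The same method gives explicit bounds below the threshold. Write $\mathbf q_T=(q_j)_{j\in T}$.

**Theorem 2.** *Let Assumption 1 hold, and let $T\subseteq[n]$ be nonempty.*

*(a) If $q_j\le q$ on $T$ and $0<q^2<d(T)/|T|$, then*

$$P^\star\le\exp\Big(-\tfrac{|T|}2\,\mathrm{kl}\big(\tfrac{d(T)}{|T|}\,\big\|\,q^2\big)\Big). \tag{6}$$

*(b) If the $q_j$ take $L$ distinct values on $T$, then*

$$P^\star\le\exp\Big(-\tfrac1{2L}\big(\sqrt{d(T)}-\|\mathbf q_T\|_2\big)_+^2\Big). \tag{7}$$

*(c) For every profile,*

$$P^\star\le\exp\Big(-\tfrac12\big(\sqrt{d(T)}-\tfrac32\|\mathbf q_T\|_2\big)_+^2\Big). \tag{8}$$

**Corollary 1.** *Let Assumption 1 hold and let $0<\eta<1$. Suppose that $\sum_j(1-p_j)^2\le(1-\eta)^2s$, as happens when $1-p_j\le(1-\eta)\mu(\mathcal X,\boldsymbol\phi_j)$ for all $j$. Then*

$$P^\star\le\exp\big(-c_\eta\, s/\log(2n/s)\big),$$

*where $c_\eta>0$ depends only on $\eta$.*

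*Proof.* Round each $q_j$ up to the next number $\frac\eta4\sqrt{s/n}\,(1+\frac\eta4)^i$ with integer $i\ge0$, and cap the result at $1$. This cannot decrease $P^\star$, because success is preserved when entries of $\boldsymbol\sigma$ become zero. The new profile has norm at most $[(1+\frac\eta4)(1-\eta)+\frac\eta4]\sqrt s\le(1-\frac\eta2)\sqrt s$, and takes $O_\eta(\log(2n/s))$ values. Apply eq. (7) with $T=[n]$. □

Thus, for every pair of bases and every support with $s\gg\log n$, the factor multiplying $\mu$ in eq. (2) cannot be replaced by a constant less than one.

Theorem 2 also applies to compressed sensing, on taking $\mathcal X$ to be the kernel of the measurement matrix. Recovering vectors with Bernoulli$(p)$ support and random signs, for all magnitudes and with probability bounded away from zero, requires $(2p-p^2-o(1))n$ measurements, whatever the matrix. On the other hand, $(2p+o(1))n$ generic measurements suffice for exhaustive search.

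We now revisit the three kinds of basis pairs examined in [1]. Since we work over $\mathbb R$, our Fourier basis $\mathcal F$ is the cosine basis, whose $k$-th vector is proportional to $(\cos(\pi k(i+\frac12)/n))_{0\le i<n}$ for $0\le k<n$. The canonical and one-dimensional Haar bases are denoted by $\mathcal I$ and $\mathcal H$.

**Example 1.** $\mathbf\Psi=\mathcal F$, $\mathbf\Phi=\mathcal I$.

For a constant profile, eq. (7) gives

$$\mathbb E|\mathcal S_y|+\sqrt{n|\mathcal S_x|}\ \le\ n+\sqrt{2n\log(1/P^\star)}. \tag{9}$$

The sufficient condition [1, eq. (13)] is $\mathbb E|\mathcal S_y|+C_0\sqrt{n|\mathcal S_x|}\log^2n\le n$. Its square-root term is therefore unavoidable, for every support $\mathcal S_x$ and even for a decoder that knows this support.

**Example 2.** $\mathbf\Psi=\mathcal H$, $\mathbf\Phi=\mathcal F$.

Let $2\le s<n$ be powers of two, and let $\mathcal S_x$ index the $s$ coarsest Haar functions. Then $\mathcal X$ consists of the signals that are constant on each of $s$ equal consecutive blocks. For $k\ge1$, the sum of $\cos(\pi k(i+\frac12)/n)$ over block $b\in\{0,\dots,s-1\}$ is

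$$\frac{\sin(\pi k/2s)}{\sin(\pi k/2n)}\,\cos\big(\pi k(b+\tfrac12)/s\big).$$

Consequently $\mu(\mathcal X,\boldsymbol\phi_k)=\frac{s\sin(\pi k/2s)}{n\sin(\pi k/2n)}\ge\frac2\pi$ for $1\le k<s$.

For $0\le r<s$, let $\mathbf h_r\in\mathcal X$ take the value $\cos(\pi r(b+\frac12)/s)$ on block $b$. These vectors form a basis of $\mathcal X$, and $\mathbf h_0$ is a multiple of $\boldsymbol\phi_0$. For $r\ge1$, the same formula shows that $\mathbf\Phi\mathbf h_r$ is nonzero exactly at the $n/s$ indices $k\equiv\pm r\pmod{2s}$. These supports are disjoint, so we can choose $\mathbf w$ to equalize the magnitudes on each of them. Then $\mu_0(\mathbf w)=1$, and $\mu_k(\mathbf w)\le\sqrt{s/n}$ for all $k\ge1$.

By Theorem 1(b), it suffices that $p_0=0$ and $1-p_k\ge3\sqrt{(s/n)\log(3n/\delta)}$ for $k\ge1$. When $s\log(n/\delta)\ll n$, almost all of the highly coherent frequencies may thus be corrupted. Hence eq. (4) is false without the rescaling.

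**Example 3.** $\mathbf\Psi=\mathbf\Phi$.

Let $q_j=q\in(0,1)$ for all $j$. Projection onto $\mathcal X$ succeeds with probability $q^s$, and eq. (6) with $T=\mathcal S_x$ gives $P^\star\le q^s$. So eq. (6) can hold with equality.

Finally, we consider the logarithm in eq. (5).

**Proposition 1.** *Under Assumption 1, if $\mathcal X$ is spanned by $\sum_j\boldsymbol\phi_j$ and $q_j=q$ for all $j$, then $1-P^\star\ge\frac14(1-q^2)^n$.*

Here $\mu(\mathcal X,\boldsymbol\phi_j)=n^{-1/2}$, so failure probability $n^{-c}$ requires $q$ to be at least of order $\mu(\mathcal X,\boldsymbol\phi_j)\sqrt{\log n}$.

## 4. PROOFS

We use the coordinates given by $\mathbf\Phi$, so that $\boldsymbol\phi_j=\mathbf e_j$.

### 4.1. From decoders to complexes

Call a family $K\subseteq\{0,\pm1\}^m$ *admissible* for a subspace $\mathcal U\subseteq\mathbb R^m$ if it is closed downward under $\preceq$, and no two distinct vectors with signs in $K$ differ by an element of $\mathcal U$. Let $P(K)$ be its probability under the law of $\boldsymbol\sigma$. This is nondecreasing in each $q_j$.

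**Lemma 1.** *Some family $K$ admissible for $\mathcal X$ has $P(K)\ge P^\star$. If $K$ is admissible for $\mathcal U$, then its restriction $K_T$ to a set $T$ of coordinates is admissible for $\mathcal U\cap\mathbb R^T$, and $P(K_T)\ge P(K)$.*

*Proof.* Take an optimal decoder and a value of $\boldsymbol\tau$ with the largest conditional success probability. Let $K$ be the set of $\boldsymbol\sigma$ at which it then succeeds. Suppose that $\mathbf y,\mathbf y'$ have signs in $K$ and that $\mathbf h=\mathbf y-\mathbf y'\in\mathcal X$. Choose $\mathbf x$ with coefficients so large that both $\mathbf\Psi\mathbf x$ and $\mathbf\Psi(\mathbf x+\mathbf h)$ have sign $\boldsymbol\tau$. Since $\mathbf x+\mathbf y=(\mathbf x+\mathbf h)+\mathbf y'$, success forces $\mathbf h=\mathbf 0$.

For the second claim, every member of $K_T$ belongs to $K$ when padded with zeros, and $\boldsymbol\sigma\in K$ implies $\boldsymbol\sigma_T\in K_T$. □

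**Remark 1.** Suppose that recovery is demanded only when $\operatorname{sgn}(\mathbf y)$ equals $\boldsymbol\sigma$. Let $K$ be the downward closure of the successful patterns for the best $\boldsymbol\tau$. In each of the following cases $K$ is still admissible, so all our converse bounds remain valid.

(i) *The decoder is stable:* at each successful pattern, its error under sufficiently small perturbations of $\mathbf z_0$ is bounded, uniformly in the magnitudes. The error is then also bounded when $\operatorname{sgn}(\mathbf y)\preceq\boldsymbol\sigma$. The argument above bounds $\|\mathbf h\|_2$, and scaling $\mathbf y,\mathbf y'$ gives $\mathbf h=\mathbf 0$.

(ii) *Any $s$ coordinates determine a vector of $\mathcal X$.* Let $\boldsymbol\sigma,\boldsymbol\sigma'$ be successful patterns lying above the signs of $\mathbf y,\mathbf y'$. If $\mathbf h\neq\mathbf 0$, it has fewer than $s$ zeros, so some $\mathbf g\in\mathcal X$ agrees with $\boldsymbol\sigma-\boldsymbol\sigma'$ on them. Consider $\mathbf y+\eta\boldsymbol\sigma$ and $\mathbf y'+\eta\boldsymbol\sigma'$ for small $\eta>0$. Wherever $h_j\ne0$, one of $y_j,y'_j$ is nonzero, and we adjust that entry by $O(\eta)$ so that the difference becomes $\mathbf h+\eta\mathbf g$. The resulting vectors have signs exactly $\boldsymbol\sigma,\boldsymbol\sigma'$, which contradicts success.

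Outside these two cases, we make no claim about this weaker notion of success.

### 4.2. An algebraic consequence of embeddability

The next lemma is a multigraded form of the algebraic statement behind the Grünbaum–Kalai–Sarkaria inequality, which was proved by Adiprasito [13]. It is a tool here, and its underlying ideas are not ours. The proof combines van Kampen's parity argument [14] with the characteristic-two method of Papadakis and Petrotou [15]. Eq. (11) is an analogue of the identities in [16, 17]. A multigraded Lefschetz theorem for spheres is proved in [18], and van Kampen classes are linked to this method in [19]. We prove the form we need in full.

Let $V=V_1\sqcup\dots\sqcup V_L$ be finite, let $k_1,\dots,k_L\ge1$ be integers, and put $k=\sum_ck_c$. Let $a=(a_{iv})$ be a block-diagonal matrix with $2k$ rows and with columns $a_v$, $v\in V$. Its $c$-th block has $2k_c$ rows and column set $V_c$, and the entries of the blocks are independent indeterminates. Let $\mathbb F$ be the field they generate over $\mathbb F_2$. In $\mathbb F[t_v:v\in V]$, put $\ell_i=\sum_va_{iv}t_v$ and $t^F=\prod_{v\in F}t_v$. For a simplicial complex $K$ on $V$, let $I_K$ be the ideal generated by the $t^F$ with $F\notin K$.

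**Lemma 2.** *Suppose that there are vectors $u_v$, $v\in V$, in a real space of dimension less than $2k$, such that*

$$0\notin\operatorname{conv}\big(\{u_v:v\in F\}\cup\{-u_v:v\in G\}\big)\quad\text{for all disjoint }F,G\in K.$$

*Then $I_K+(\ell_1,\dots,\ell_{2k})$ contains every monomial that has degree at least $k_c$ in the variables of $V_c$ for every $c$.*

*Proof.* The hypothesis is an open condition. We may thus assume that the $u_v$ lie in $\mathbb R^{2k-1}$ in general position, meaning that any $2k-1$ or fewer of them are independent.

Let $W$ be the space of linear functionals on forms of degree $k$ that vanish on the degree-$k$ part of $(\ell_1,\dots,\ell_{2k})$. For $\omega\in W$ and $k$-sets $F,G$, define

$$\gamma(F,G)=\omega(t^F)\,\omega(t^G)\det(a_F,a_G),$$

where $a_F$ lists the columns indexed by $F$. In characteristic two, $\gamma$ is symmetric and the order of columns is irrelevant. It vanishes when $F$ meets $G$. For $|E|=k-1$ we have $\sum_v\omega(t^Et_v)a_v=0$, because the $i$-th entry of this vector is $\omega(t^E\ell_i)$. Hence

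$$\textstyle\sum_{v\notin E}\gamma(E\cup v,G)=0. \tag{10}$$

Let $\chi_u(F,G)\in\mathbb F_2$ be the indicator that $0$ lies in the convex hull displayed in the lemma. Define

$$Q_u(\omega)=\textstyle\sum_{\{F,G\}}\chi_u(F,G)\,\gamma(F,G),$$

where the sum is over all unordered pairs of disjoint $k$-subsets of $V$.

*Step 1: $Q_u$ is the same for all $u$ in general position.* Among $2k+1$ vectors in general position in $\mathbb R^{2k-1}$, the number of $2k$-subsets whose convex hull contains $0$ is zero or two. Indeed, the linear dependences form a plane, and a nonzero dependence has at most one zero coefficient. So the nonnegative dependences form either $\{0\}$ or a two-dimensional pointed cone, whose two extreme rays give the subsets in question.

It suffices to move one vector $u_v$ to $u'_v$, with all vectors jointly in general position, since any two configurations are joined by such moves through a generic third one. For $E,G\subseteq V\setminus v$, let $\chi_*(E,G)$ indicate that $0$ is in the convex hull of $u_v$, $u'_v$, the $u_b$ with $b\in E$, and the $-u_b$ with $b\in G$. For disjoint $E,G$ of sizes $k-1$ and $k$, the parity fact gives

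$$\chi_u(E\cup v,G)+\chi_{u'}(E\cup v,G)=\sum_{b\in E}\chi_*(E\setminus b,G)+\sum_{b\in G}\chi_*(E,G\setminus b).$$

Multiply by $\gamma(E\cup v,G)$ and sum over $(E,G)$. The left side becomes $Q_u(\omega)+Q_{u'}(\omega)$. On the right side, each term $\chi_*(\cdot,\cdot)$ has total coefficient zero, by eq. (10) and symmetry. So we may write $Q=Q_u$.

*Step 2: $Q$ is additive.* Identify $V$ with a set of integers, and compute $Q$ using $u_v=(1,v,\dots,v^{2k-2})$. The dependence among $2k$ such vectors has alternating signs. Thus $\chi_u(F,G)=1$ exactly when $F$ and $G$ interlace.

Since $\mathbb F$ is infinite, a form vanishing on $\ker a$ lies in $(\ell_1,\dots,\ell_{2k})$. Therefore $W$ is spanned by the evaluations $\omega_\xi$ at points $\xi\in\ker a$. The polar form of the quadratic form $Q$, at $(\omega_\xi,\omega_{\xi'})$, equals

$$\textstyle\sum_F\xi^F\sum_{G\text{ interlacing }F}\xi'^G\det(a_F,a_G).$$

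A set $G$ interlaces $F$ when it has one element in each of the $k$ cyclic gaps of $F$. The inner sum is therefore $\det(a_F,\beta_1,\dots,\beta_k)$, where $\beta_i$ is the sum of $\xi'_va_v$ over the $i$-th gap. Since $a\xi'=0$, the vector $\sum_i\beta_i$ lies in the span of $a_F$, so the determinant vanishes. The polar form is thus zero, and $Q(\sum\lambda_i\omega_i)=\sum\lambda_i^2Q(\omega_i)$.

*Step 3: a formula for $Q$.* For a map $J:[2k]\to V$, put $a^J=\prod_ia_{i,J(i)}$ and $\xi^J=\prod_i\xi_{J(i)}$. Call $J$ *even* if all its fibers have even size. In that case, let $m_J$ be the monomial with $m_J^2=\prod_it_{J(i)}$. We claim that

$$Q(\omega)=\sum_{J\text{ even}}a^J\,\omega(m_J)^2. \tag{11}$$

By Step 2, it suffices to check this for $\omega=\omega_\xi$. Each $2k$-set splits into exactly one unordered interlacing pair, so

$$Q(\omega_\xi)=\sum_{|S|=2k}\xi^S\det a_S=\sum_{J\text{ injective}}a^J\xi^J .$$

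Consider the permutations $\iota$ of $[2k]$ with $\iota^2=\mathrm{id}$ and $J\circ\iota=J$. In a finite group, the number of solutions of $\iota^2=\mathrm{id}$ has the parity of the order of the group. So their number is odd exactly when $J$ is injective, and we may sum $a^J\xi^J$ over all such pairs $(J,\iota)$ instead.

If $\iota$ fixes an index $i$, the sum over $J$ has the factor $\sum_va_{iv}\xi_v=0$. For a given $J$, the number of such $\iota$ without fixed points is a product of odd double factorials if $J$ is even, and is zero otherwise. This proves eq. (11).

*Step 4: conclusion.* Suppose that $\omega\in W$ also vanishes on the degree-$k$ part of $I_K$. Then $\gamma(F,G)=0$ unless $F,G\in K$, so the original vectors $u_v$ give $Q(\omega)=0$.

The nonzero $a^J$ are distinct squarefree monomials in the indeterminates. They are linearly independent over the subfield of squares, as one sees by clearing denominators and comparing exponents modulo two. By eq. (11), $\omega(m_J)=0$ for every even $J$ that sends the rows of each block $c$ into $V_c$.

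Every monomial of multidegree $(k_1,\dots,k_L)$ is such an $m_J$. As $\omega$ was arbitrary, these monomials lie in $I_K+(\ell_1,\dots,\ell_{2k})$, and so do their multiples. □

### 4.3. The probability of an admissible family

We now count faces by bounding a Hilbert series, in the manner of Stanley's proof of the upper bound theorem [20].

**Lemma 3.** *Let $K\subseteq\{0,\pm1\}^m$ be admissible for a subspace $\mathcal U$ of dimension $d$. Partition $[m]$ into nonempty classes of sizes $n_1,\dots,n_L$, and suppose that $q_j\le\bar q_c$ on class $c$.*

*(a) If $0<\bar q_c^{\,2}<r_c<1$ for all $c$ and $\sum_cn_cr_c<d$, then*

$$P(K)\le\max_c\ \exp\big(-\tfrac{n_c}2\,\mathrm{kl}(r_c\|\bar q_c^{\,2})\big).$$

*(b) If $P(K)\ge e^{-\epsilon^2/2}$ with $\epsilon\ge0$, then*

$$d\le\textstyle\sum_c\big(\sqrt{n_c}\,\bar q_c+\epsilon\big)^2. \tag{12}$$

*Proof.* (a) We may assume that $K$ is nonempty and, by monotonicity, that $q_j=\bar q_c$ on class $c$. The product $K^N$ is admissible for $\mathcal U^N$ and has probability $P(K)^N$. Its class $c$ has $M_c=Nn_c$ coordinates.

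Regard $K^N$ as a simplicial complex on the vertices $(j,+),(j,-)$, and let $V_c$ consist of the vertices whose coordinate $j$ is in class $c$. Let $u_{(j,\pm)}$ be the image of $\pm\mathbf e_j$ in $\mathbb R^{Nm}/\mathcal U^N$. A convex relation of the kind excluded in Lemma 2 would give two distinct vectors with signs in $K^N$ and the same image. So there is none.

Put $k_c=\lceil(1-r_c)M_c/2\rceil$. Then $2\sum_ck_c>N(m-d)$, and $2k_c\le M_c$ for large $N$. By Lemma 2, the multigraded algebra

$$B=\mathbb F[t]/(I_{K^N}+(\ell_1,\dots,\ell_{2k}))$$

vanishes in each multidegree $\mathbf i$ with $i_c\ge k_c$ for all $c$.

We next bound $B$ in the other multidegrees. The ideal $I_{K^N}$ contains all products $t_{j,+}t_{j,-}$. Keep only these generators, and specialize the $2k_c$ forms of block $c$ to $t_{j,+}+t_{j,-}$ for $2k_c$ distinct coordinates $j$ of class $c$. Specialization cannot increase the rank of a matrix, so neither operation decreases the dimension of the quotient in any multidegree. A chosen coordinate now contributes a factor $1+x$ to the Hilbert series, and any other coordinate contributes $(1+x)/(1-x)$. Hence $\dim B_{\mathbf i}\le\prod_ch_{c,i_c}$, where

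$$h_c(x)=\sum_ih_{c,i}x^i=\frac{(1+x)^{M_c}}{(1-x)^{M_c-2k_c}}.$$

Let $H$ be the multigraded Hilbert series of $\mathbb F[t]/I_{K^N}$, and put $\rho_c=(1-\bar q_c)/(1+\bar q_c)$. The monomials supported on faces form a basis of this ring. In $H(\boldsymbol\rho)$, each class-$c$ vertex of a face contributes the factor $\rho_c/(1-\rho_c)=(1-\bar q_c)/(2\bar q_c)$. Therefore

$$P(K)^N=H(\boldsymbol\rho)\prod_c\bar q_c^{\,M_c}.$$

Lifts of a homogeneous basis of $B$ generate $\mathbb F[t]/I_{K^N}$ as a module over $\mathbb F[\ell_1,\dots,\ell_{2k}]$. Thus $H(\boldsymbol\rho)$ is at most the Hilbert series of $B$ at $\boldsymbol\rho$, times $\prod_c(1-\rho_c)^{-2k_c}$. Also $\bar q_c^{\,M_c}(1-\rho_c)^{-2k_c}=1/h_c(\rho_c)$. Since every nonzero component of $B$ has $i_c<k_c$ for some $c$, we obtain

$$P(K)^N\le\sum_c\frac{\sum_{i<k_c}h_{c,i}\rho_c^i}{h_c(\rho_c)}\le\sum_c\frac{x_c^{-k_c}h_c(x_c)}{\rho_c^{-k_c}h_c(\rho_c)}$$

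for any $0<x_c\le\rho_c$. At $x=(1-b)/(1+b)$, direct substitution gives

$$x^{-k_c}h_c(x)=4^{k_c}(1-b^2)^{-k_c}\,b^{2k_c-M_c}.$$

Take $b=\sqrt{r_c}$ for $x_c$, and recall that $b=\bar q_c$ gives $\rho_c$. The $c$-th summand becomes

$$\Big(\frac{1-\bar q_c^{\,2}}{1-r_c}\Big)^{k_c}\Big(\frac{\bar q_c^{\,2}}{r_c}\Big)^{M_c/2-k_c}=\exp\Big(-\frac{Nn_c}2\,\mathrm{kl}(r_c\|\bar q_c^{\,2})+O(1)\Big).$$

Taking $N$-th roots and letting $N\to\infty$ proves (a).

(b) Suppose that eq. (12) fails. Increase $\epsilon$ and all the $\bar q_c$ slightly, so that they are positive, $P(K)>e^{-\epsilon^2/2}$, and the numbers $r_c=(\bar q_c+\epsilon/\sqrt{n_c})^2$ still satisfy $\sum_cn_cr_c<d$.

Use Lemma 1 to delete each class with $r_c\ge1$. This lowers the dimension by at most $n_c\le n_cr_c$. The strict inequality thus persists, and in particular some class remains. Part (a) and the Hellinger bound now give $P(K)\le e^{-\epsilon^2/2}$, a contradiction. □

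### 4.4. Proof of Theorem 2

We may assume that $P^\star>0$. Put $\epsilon_0=\sqrt{2\log(1/P^\star)}$, and take $K_T$ from Lemma 1.

Part (a) is Lemma 3(a) with one class and $r_1\uparrow d(T)/|T|$. For part (b), group the coordinates by the value of $q_j$. Eq. (12) and the triangle inequality give $\sqrt{d(T)}\le\|\mathbf q_T\|_2+\sqrt L\,\epsilon_0$, which is eq. (7).

For part (c), we reduce to a constant profile. Delete the $b$ coordinates of $T$ with $q_j>2/3$. This leaves a family $K$ with $P(K)\ge P^\star$, admissible for a subspace $\mathcal U$ of dimension at least $d(T)-b$. On the remaining coordinates put $\zeta_j=\frac32q_j\le1$. For small $\beta>0$, let $N_j$ be the least positive odd integer that is at least $\zeta_j^2/\beta^2$.

Form $\mathcal U'$ from $\mathcal U$ by repeating coordinate $j$ exactly $N_j$ times. Let $K'$ consist of the patterns whose vector of block medians lies in $K$. The median commutes with taking signs and with adding a constant. Setting signs to zero either preserves their median or makes it zero. Hence $K'$ is admissible for $\mathcal U'$.

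Give every new coordinate the probability $\beta$ of being zero. The block medians are independent and symmetric. By the central limit theorem, as $\beta\to0$ the $j$-th median vanishes with probability

$$1-2\,\mathbb P\big(\mathrm{Bin}(N_j,\tfrac{1-\beta}2)>\tfrac{N_j}2\big)\ \longrightarrow\ \mathbb P(|Z|\le\zeta_j),$$

where $Z$ is standard normal. By concavity, this limit is at least $\zeta_j\mathbb P(|Z|\le1)\ge\frac23\zeta_j=q_j$. So $\liminf P(K')\ge P^\star$.

Eq. (12) with one class gives, in the limit, $d(T)-b\le(\|\boldsymbol\zeta\|_2+\epsilon_0)^2$. This also holds trivially if no coordinate remains. Therefore

$$\sqrt{d(T)}\le\sqrt{b+\|\boldsymbol\zeta\|_2^2}+\epsilon_0\le\tfrac32\|\mathbf q_T\|_2+\epsilon_0 .\qquad\square$$

### 4.5. Proof of Theorem 1

(a) Put $\epsilon_0=\sqrt{2\log(1/P^\star)}$. Lemma 1 and eq. (12), with every coordinate in its own class, give

$$d(T)\le\textstyle\sum_{j\in T}(q_j+\epsilon_0)^2\quad\text{for all }T\subseteq[n]. \tag{13}$$

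We convert this into a pointwise bound by the scaling method of Barthe and Forster [21, 22], which has been used for robust recovery in [23, 24]. Let the columns of $\mathbf A\in\mathbb R^{n\times s}$ be a basis of $\mathcal X$. For $\mathbf g\in[0,\infty)^n$, put

$$f(\mathbf g)=\log\det\big(\mathbf A^\top\operatorname{diag}(e^{-g_j})\mathbf A\big)+\textstyle\sum_j(q_j+\epsilon)^2g_j .$$

Choose a set $R$ of $s$ independent rows of $\mathbf A$ greedily, in order of increasing $g_j$. For $T_\alpha=\{j:g_j>\alpha\}$ we have $|R\cap T_\alpha|=s-\operatorname{rank}\mathbf A_{T_\alpha^c}=d(T_\alpha)$. So eq. (13) yields

$$\sum_{j\in R}g_j=\int_0^\infty d(T_\alpha)\,\mathrm d\alpha\le\sum_j(q_j+\epsilon_0)^2g_j .$$

By the Cauchy–Binet formula, the determinant in $f$ is at least $\det(\mathbf A_R)^2\exp(-\sum_{j\in R}g_j)$. Thus $f(\mathbf g)\ge(\epsilon^2-\epsilon_0^2)\sum_jg_j-C$, with $C$ independent of $\mathbf g$, and $f$ attains its minimum. At a minimizer, with $w_j=e^{-g_j/2}$,

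$$0\le\partial_jf=(q_j+\epsilon)^2-\mu_j^2(\mathbf w).$$

This is eq. (4). The last assertion follows from $\log\frac1{1-\delta}<2\delta$ for $0<\delta\le1/2$.

(b) Rescale the coordinates by $\mathbf w$, which preserves $\boldsymbol\sigma$ and makes all weights equal to one. Let $\mathbf a_j^\top$ be the rows of a matrix whose columns are an orthonormal basis of the rescaled subspace, so that $\|\mathbf a_j\|_2=\mu_j(\mathbf w)$. Put

$$\Lambda=\log(3n/\delta),\qquad\Omega=\{j:\sigma_j=0\},\qquad\mathbf M=\textstyle\sum_{j\in\Omega}q_j^{-1}\mathbf a_j\mathbf a_j^\top .$$

By eq. (5), $\mathbf a_j=\mathbf 0$ when $q_j=0$, so $\mathbb E\mathbf M=\mathbf I$.

The matrix Chernoff bound [25] states that a sum of independent positive semidefinite $s\times s$ matrices, each of norm at most $\kappa$ and with total mean $\mathbf I$, has an eigenvalue at most $1/2$ with probability at most $se^{-1/(8\kappa)}$. The summands with $q_j<1$ have norm at most $1/(9\Lambda)$. Those with $q_j=1$ are deterministic and can be split into pieces of at most that norm. Hence $\mathbf M$ has all eigenvalues above $1/2$, except with probability at most $ne^{-\Lambda}$.

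Condition on such an $\Omega$. For $j\in\Omega$, define

$$\nu_j=-q_j^{-1}\mathbf a_j^\top\mathbf M^{-1}\textstyle\sum_{i\notin\Omega}\sigma_i\mathbf a_i ,$$

so that $\sum_{j\in\Omega}\nu_j\mathbf a_j+\sum_{i\notin\Omega}\sigma_i\mathbf a_i=\mathbf 0$. When $q_j<1$, the variable $\nu_j$ is a Rademacher sum whose coefficient vector has norm at most $2\mu_j(\mathbf w)/q_j\le2/(3\sqrt\Lambda)$. By Hoeffding's inequality, all these $|\nu_j|$ are less than $1$, except with probability at most $2ne^{-\Lambda}$.

Let $\operatorname{sgn}(\mathbf y)\preceq\boldsymbol\sigma$. Any other feasible residual is $\mathbf y+\mathbf h$, where $\mathbf h\ne\mathbf 0$ lies in the rescaled subspace and vanishes wherever $q_j=1$. Since $\mathbf M$ is invertible, $\mathbf h$ does not vanish on all of $\Omega$. Therefore

$$\|\mathbf y+\mathbf h\|_1-\|\mathbf y\|_1\ge\sum_{j\notin\Omega}\sigma_jh_j+\sum_{j\in\Omega}|h_j|=\sum_{j\in\Omega}(|h_j|-\nu_jh_j)>0 .$$

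The total failure probability is at most $3ne^{-\Lambda}=\delta$. □

### 4.6. Proof of Proposition 1

Let $K$ be admissible for the span of $\mathbf 1$. Let $K^+$ and $K^-$ be the subsets of $\{\pm1\}^n$ obtained from $K$ by replacing all zeros with $+1$ and with $-1$, respectively. They are disjoint: if $\mathbf v$ belonged to both, then $(\mathbf v-\mathbf 1)/2$ and $(\mathbf v+\mathbf 1)/2$ would lie in $K$ and differ by $\mathbf 1$.

The two fillings of $\boldsymbol\sigma$ have product laws $\pi_\pm$ with coordinate means $\pm q$, and $\pi_\pm(K^\pm)\ge P(K)$. By disjointness and the Cauchy–Schwarz inequality, as in Le Cam's two-point method,

$$2(1-P(K))\ge\sum_{\mathbf v}\min\{\pi_+(\mathbf v),\pi_-(\mathbf v)\}\ge\frac12\Big(\sum_{\mathbf v}\sqrt{\pi_+(\mathbf v)\pi_-(\mathbf v)}\Big)^2=\frac12(1-q^2)^n .$$

Lemma 1 completes the proof. □

## 5. CONCLUSION

When recovery must hold for all magnitudes in the sense of Definition 1, the first power of the rescaled local subspace coherence constrains every decoder, for every pair of real orthonormal bases. A weighted $\ell_1$ program that knows $\mathcal S_x$ meets this constraint up to the square root of a logarithm and the additive error in eq. (4). We have not determined which rescaled profiles remain tolerable when $\mathcal S_x$ is unknown, or whether the factor $L$ in eq. (7) can be removed without the loss of constant in eq. (8).

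## 6. REFERENCES

[1] Y. Zhou and Y. Liang, "Demixing sparse signals via convex optimization," in *Proc. IEEE ICASSP*, 2017.

[2] E. J. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, 2006.

[3] J. Wright and Y. Ma, "Dense error correction via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] N. H. Nguyen and T. D. Tran, "Exact recoverability from dense corrupted observations via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] D. L. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.*, vol. 35, 2006.

[6] M. B. McCoy and J. A. Tropp, "Sharp recovery bounds for convex demixing, with applications," *Found. Comput. Math.*, vol. 14, 2014.

[7] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

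[8] T. d'Orsi, G. Novikov, and D. Steurer, "Consistent regression when oblivious outliers overwhelm," arXiv:2009.14774.

[9] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

[10] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," arXiv:2510.10665.

[11] D. Stotz, E. Riegler, E. Agustsson, and H. Bölcskei, "Almost lossless analog signal separation and probabilistic uncertainty relations," arXiv:1512.01017.

[12] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[13] K. Adiprasito, "Combinatorial Lefschetz theorems beyond positivity," arXiv:1812.10454.

[14] E. R. van Kampen, "Komplexe in euklidischen Räumen," *Abh. Math. Sem. Univ. Hamburg*, vol. 9, 1933.

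[15] S. A. Papadakis and V. Petrotou, "The characteristic 2 anisotropicity of simplicial spheres," arXiv:2012.09815.

[16] K. Karu and E. Xiao, "On the anisotropy theorem of Papadakis and Petrotou," arXiv:2204.07758.

[17] E. Katz, "Anisotropy, the Parseval–Rayleigh identity, and the $g$-theorem for simplicial spheres," arXiv:2508.15041.

[18] R. Oba, "Multigraded strong Lefschetz property for balanced simplicial complexes," arXiv:2408.17110.

[19] "Of links and rings," arXiv:2612.37506, Section 8.

[20] R. P. Stanley, "The upper bound conjecture and Cohen–Macaulay rings," *Stud. Appl. Math.*, vol. 54, 1975.

[21] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[22] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[23] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

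[24] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," in *Proc. NeurIPS*, 2021.

[25] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
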